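# TWO SEARCH DIRECTIONS PER OUTLYING EIGENVALUE RESTORE THE CONJUGATE GRADIENT OUTLIER BOUND IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric positive definite matrix $A$ has $\nu$ eigenvalues outside an interval $[a,b]$, the conjugate gradient (CG) method obeys a classical bound whose rate depends only on $b/a$. Rounding errors invalidate this bound, and the standard reorthogonalization remedies need all earlier vectors. We study CG written with a limited memory preconditioner built from a subset of its own search directions. For any rule that retains directions permanently, the computed errors are shown to be, up to rounding, those of exact CG on a small perturbation of $\mathrm{diag}(A,J_F)$, where $J_F$ is the tridiagonal CG matrix restricted to the discarded directions. We then give a rule that retains at most $2\nu$ directions and restores the classical bound in floating point arithmetic, with $[a,b]$ widened by any prescribed small relative amount $\omega$. The method uses one product with $A$ per step and no approximate eigenvectors. The required number of bits is logarithmic in the dimension, the condition number, the number of right-hand sides, $1/\omega$ and the inverse tolerance. Over a sequence of right-hand sides, $2\nu$ directions suffice in total and the outliers are paid for once, apart from an overhead per system that does not grow with $\nu$. In a worst-case model of the rounding errors, order $\nu$ directions are necessary.

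**Key words.** conjugate gradient, limited memory preconditioners, finite precision, reorthogonalization, multiple right-hand sides

**AMS subject classifications.** 65F10, 65F08, 65G50, 90C53

## 1. Introduction

Let $A$ be a symmetric positive definite matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $Ax=f$ be solved by the CG method [14] from a zero initial guess. After a first-level preconditioner has been absorbed into $A$, most of the spectrum often lies in a moderate interval $[a,b]$. Suppose that $\nu_-$ eigenvalues lie below $a$ and $\nu_+$ above $b$, counted with multiplicity, and set $\nu=\nu_-+\nu_+$. In exact arithmetic, for $l\ge\nu$,

$$
\frac{\|x-x_l\|_A}{\|x\|_A}\le 2\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{l-\nu}\prod_{i\le\nu_-}\frac b{\lambda_i}; \tag{1.1}
$$

see [1]. A large outlier thus costs a single step. This is a main reason for judging a preconditioner by the number of outliers it leaves.

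The bound (1.1) fails in floating point arithmetic [8]. Greenbaum [11] showed that computed CG behaves like exact CG on a larger matrix, in which each eigenvalue of $A$ becomes a tight cluster. The Chebyshev factor of the polynomial behind (1.1) grows exponentially with $l$ at a large outlier, so the corresponding cluster has to be removed again and again. For lower bounds on polynomial approximation over such clusters, see [18].

We ask whether a limited memory preconditioner (LMP) can repair this. For a matrix $U$ of full column rank, the LMP of Gratton, Sartenaer and Tshimanga [9], with the identity as first level, is

$$
H=PP^T+U(U^TAU)^{-1}U^T,\qquad P=I-U(U^TAU)^{-1}U^TA. \tag{1.2}
$$

When the columns of $U$ are CG directions, this is their quasi-Newton-LMP, which goes back to Morales and Nocedal [17]. If $U^Tr=0$, then $Hr=Pr$. This leads to the following iteration.

DEFINITION 1.1 (CG with retained directions). *Start from $x_{-1}=0$, $r_{-1}=f$ and a subspace $\mathcal U_0=\mathcal S_0$. For $l=0,1,\dots$, let $U_l$ be a basis of $\mathcal U_l$, let $P_l$ be the associated projector in (1.2), and set*

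$$
x_l=x_{l-1}+U_l(U_l^TAU_l)^{-1}U_l^Tr_{l-1},\qquad r_l=P_l^Tr_{l-1},\qquad p_l=P_lr_l, \tag{1.3}
$$

*and $\mathcal U_{l+1}=\mathcal S_l+\mathrm{span}(p_l)$. Step $l$ computes $p_l$, $Ap_l$, $x_{l+1}$ and $r_{l+1}$. A rule then either retains $p_l$, setting $\mathcal S_{l+1}=\mathcal U_{l+1}$, or discards it, setting $\mathcal S_{l+1}=\mathcal S_l$. For the first system $\mathcal S_0=\{0\}$. For each later system, $\mathcal S_0$ is spanned by all directions retained so far.*

In exact arithmetic the rule has no influence on the current solve. The iterates are those of CG, or of deflated CG [22] if $\mathcal S_0\ne\{0\}$; related invariance results for limited memory BFGS are in [16]. In floating point arithmetic the rule matters.

Our main result, Theorem 3.2, concerns a rule driven by a scalar Sturm test. Given $[a,b]$, it retains at most $2\nu$ directions. With logarithmically many bits, the computed iterates satisfy (1.1) for a slightly wider interval, up to an additive rounding term. No gap between the outliers and the interval is assumed, and $\nu$ need not be known.

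The closest earlier work is of three kinds. Selective orthogonalization [20] and partial reorthogonalization [23] prevent repeated convergence to the same eigenvalue, but both need access to all earlier Lanczos vectors. Methods with bounded memory are studied in [12, 3, 5], using the most recent or the earliest vectors, and in [4], using rational compression for eigenvalue problems. We know of no earlier proof of (1.1) in finite precision, with logarithmically many bits, for a method storing $O(\nu)$ vectors. Finally, Paige [19] proved that the Lanczos process without reorthogonalization is exact for a perturbation of $\mathrm{diag}(T,A)$, where $T$ is the whole computed tridiagonal matrix. We use the Householder device of that work, which originates in an observation of Sheffield (see [2]). The new point is that every retained direction deletes one row and one column from the appended tridiagonal matrix. The algorithm can therefore control where the spurious eigenvalues lie.

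Section 2 proves this backward error result for arbitrary rules. Section 3 treats the floating point implementation, the Sturm rule, multiple right-hand sides and a lower bound on memory. Section 4 concludes.

## 2. General properties

### 2.1. A model of the rounding errors

For the analysis, we scale the problem so that the spectrum of $A$ lies in $[1/\kappa,1]$ and $\|f\|_{A^{-1}}=\|x\|_A=1$. On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm. We write $E_l=\|r_l\|_{A^{-1}}$, so that $\|r_l\|\le E_l\le\sqrt\kappa\,\|r_l\|$.

DEFINITION 2.1. *A $\delta$-run with $N$ steps and tolerance $\varepsilon\in(0,1)$ consists of vectors $x_l,r_l$ $(l\le N)$ and $p_l$ $(l<N)$ such that $E_l>\varepsilon$ for $0\le l<N$ and*

$$
\|r_l-P_l^Tr_{l-1}\|\le\delta\|r_{l-1}\|,\qquad \|p_l-P_lr_l\|\le\delta\|r_l\|, \tag{2.1}
$$

$$
\|A(x_l-x_{l-1})+r_l-r_{l-1}\|\le\delta\,(\|r_{l-1}\|+\|x_{l-1}\|). \tag{2.2}
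$$

*The subspaces and projectors are the exact ones determined by these vectors through Definition 1.1.*

Any stopping criterion is allowed, provided that it acts at the latest when $E_l\le\varepsilon$. The usual test $\|r_l\|\le\mathrm{tol}\,\|f\|$ qualifies with $\varepsilon=\mathrm{tol}/(2\sqrt\kappa)$. Proposition 3.1 will show that floating point arithmetic produces $\delta$-runs.

Let $T\ge1$ bound the total number of steps, and put $\Gamma=2n\kappa T/\varepsilon$. The letter $C$ denotes absolute constants, which may change from line to line. We assume that $\delta\le\Gamma^{-C}$ for a sufficiently large $C$. A quantity is *negligible* if its norm is at most $\delta\Gamma^C$, and $y\approx z$ means that $y-z$ is negligible. Each local relation below takes a bounded number of operations to derive. Across steps, negligible errors are only added.

The symbol $\perp$ refers to the inner product $\langle y,z\rangle=y^TAz$. For a subspace $\mathcal S$, let $A_{\mathcal S}$ be the compression of $A$ to $\mathcal S^\perp$ in this inner product. Direct sums such as $\mathbb R^k\oplus\mathcal S^\perp$ carry the Euclidean inner product on the first summand and $\langle\cdot,\cdot\rangle$ on the second. In any of these spaces, $w^*$ is the functional given by the inner product with $w$.

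### 2.2. Local relations

Let $Q_l$ be the $A$-orthogonal projector onto $\mathcal S_l^\perp$. Define

$$
\rho_l=\|r_l\|^2,\qquad \mu_l=\frac{\rho_l^2}{\|p_l\|_A^2},\qquad v_l=\frac{Q_lp_l}{\|Q_lp_l\|_A},\qquad g_l=-\frac{P_{l+1}r_{l+1}}{\sqrt{\mu_l}}.
$$

Then $P_{l+1}=Q_l-v_lv_l^*$ exactly. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,N-1$ with entries

$$
J_{ll}=\frac{\rho_l+\rho_{l+1}}{\mu_l},\qquad J_{l,l+1}=\eta_l=-\frac{\rho_{l+1}}{\sqrt{\mu_l\mu_{l+1}}}. \tag{2.3}
$$

In exact arithmetic, $J$ represents the compression of $A$ to the span of the search directions. We write $J_F$ for its principal submatrix on an index set $F$, and $J[i,j]$ when $F=\{i,\dots,j\}$.

LEMMA 2.2. *In a $\delta$-run, for $l\le N$, the number $E_l$ is at most $1$ plus a negligible term, $\|x-x_l\|_A\approx E_l$, and $P_l^Tr_l\approx r_l$. For $l<N$, the numbers $\rho_l,\mu_l$ and their reciprocals are at most $\Gamma^C$, and*

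$$
p_l\approx\frac{\rho_l}{\sqrt{\mu_l}}\,v_l,\qquad P_lv_l\approx v_l, \tag{2.4}
$$

$$
E_l^2-E_{l+1}^2\approx\mu_l, \tag{2.5}
$$

$$
Q_lAv_l\approx\chi_l\,\eta_{l-1}v_{l-1}+J_{ll}v_l+g_l. \tag{2.6}
$$

*Here $\chi_l=1$ if $l>0$ and $p_{l-1}$ was discarded, and $\chi_l=0$ otherwise. For $l<N-1$, we have $g_l\approx\eta_lv_{l+1}$ and $\langle v_l,v_{l+1}\rangle\approx0$.*

*Proof.* The matrix $P_l^T$ is an $A^{-1}$-orthogonal projector. Hence (2.1) gives $E_l\le(1+\delta\sqrt\kappa)E_{l-1}$, with $E_{-1}=1$. Since $\|P_l\|\le\sqrt\kappa$, it also gives $P_l^Tr_l\approx r_l$ and $P_lp_l\approx p_l$.

Put $h_l=f-Ax_l-r_l$. We have $\|x_l\|\le\kappa(3+\|h_l\|)$, so (2.2) shows that $\|h_l\|$ grows by at most $6\kappa\delta$ per step while it is below $1$. Thus $h_l\approx0$ and $\|x-x_l\|_A\approx E_l$.

Let $l<N$, so that $\varepsilon/\sqrt\kappa\le\|r_l\|\le2$. Then

$$
p_l^Tr_l\approx r_l^TP_l^Tr_l\approx\rho_l,\qquad \langle p_l,r_l\rangle\approx\|P_lr_l\|_A^2\approx\|p_l\|_A^2.
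$$

The first relation gives $\|p_l\|\ge\|r_l\|/2$, while (2.1) gives $\|p_l\|\le2\sqrt\kappa\|r_l\|$. This proves the bounds on $\rho_l$ and $\mu_l$. Since $\mathcal S_l\subset\mathcal U_l$, we have $Q_lp_l\approx p_l$ and $Q_l^Tr_l\approx r_l$. This yields (2.4), together with

$$
v_l^Tr_l\approx\sqrt{\mu_l},\qquad \langle v_l,r_l\rangle\approx\rho_l/\sqrt{\mu_l}.
$$

Using $P_{l+1}^T=Q_l^T-Av_lv_l^T$, we obtain

$$
r_{l+1}\approx r_l-\sqrt{\mu_l}\,Av_l. \tag{2.7}
$$

Taking squared $A^{-1}$-norms gives (2.5). Multiplying (2.7) by $r_l^T$ gives $r_l^Tr_{l+1}\approx0$. Multiplying it by $r_{l+1}^T$ then gives $\langle v_l,r_{l+1}\rangle\approx-\rho_{l+1}/\sqrt{\mu_l}$. Therefore

$$
Q_lr_{l+1}\approx P_{l+1}r_{l+1}-\frac{\rho_{l+1}}{\sqrt{\mu_l}}\,v_l. \tag{2.8}
$$

If $\chi_l=0$, then $Q_l=P_l$. If $\chi_l=1$, then $Q_l=Q_{l-1}$ and we may use (2.8) at index $l-1$. In both cases,

$$
Q_lr_l\approx\frac{\rho_l}{\sqrt{\mu_l}}\,v_l-\chi_l\frac{\rho_l}{\sqrt{\mu_{l-1}}}\,v_{l-1}.
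$$

Applying $Q_l$ to (2.7) and substituting the last two displays proves (2.6). The final assertions follow from (2.1) and (2.4) at index $l+1$. □

The lemma asserts nothing about conjugacy to older discarded directions. That conjugacy may be lost completely.

### 2.3. The augmented matrix

For $0\le i\le j<N$, define a self-adjoint operator on $\mathbb R^{\{i,\dots,j\}}\oplus\mathcal U_{j+1}^\perp$ by

$$
B[i,j]=\begin{pmatrix}J[i,j]&e_jg_j^*\\ g_je_j^T&A_{\mathcal U_{j+1}}\end{pmatrix}. \tag{2.9}
$$

It joins the computed history to the part of the problem still to be solved. The next lemma identifies its spectrum.

LEMMA 2.3. *Suppose that $i=0$ or that $p_{i-1}$ was retained. Let $F$ be the set of discarded indices in $\{i,\dots,j-1\}$. There is an isometry $Z$ from $\mathcal S_i^\perp\oplus\mathbb R^F$ onto the space of (2.9) such that*

$$
Zv_i=e_i,\qquad Z\,(A_{\mathcal S_i}\oplus J_F)\,Z^{-1}\approx B[i,j].
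$$

*Proof.* Suppose first that all of $i,\dots,j-1$ are discarded. Then $\mathcal S_l=\mathcal S_i$ for $i\le l\le j$. If $i=j$, the assertion is (2.6), with $v_i$ renamed $e_i$. Otherwise let $D=A_{\mathcal S_i}\oplus J[i,j-1]$, and put

$$
w_l=e_l-v_l\quad(i\le l<j),\qquad w_j=-v_j,\qquad w_{i-1}=0.
$$

Terms containing $w_{i-1}$ are understood to be zero. For $i\le l<j$, Lemma 2.2 gives

$$
w_l^*w_l=2,\qquad w_l^*w_{l\pm1}\approx0,\qquad Dw_l\approx\eta_{l-1}w_{l-1}+J_{ll}w_l+\eta_lw_{l+1}.
$$

In particular, $R_l=I-w_lw_l^*$ is an exact reflection. Define

$$
D_l=D-\eta_l\,(w_lw_{l+1}^*+w_{l+1}w_l^*),\qquad D_{i-1}=D.
$$

With $h=\eta_lw_{l+1}-\eta_{l-1}w_{l-1}$, we have $D_{l-1}w_l\approx J_{ll}w_l+h$ and $w_l^*h\approx0$. Expanding the product gives

$$
R_lD_{l-1}R_l\approx D_{l-1}-w_lh^*-hw_l^*=D_l.
$$

Reflections preserve norms, so these errors add. Thus $Z=R_{j-1}\cdots R_i$ satisfies $ZDZ^{-1}\approx D_{j-1}$. Moreover $R_iv_i=e_i$, and the later reflections fix $e_i$.

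It remains to identify

$$
D_{j-1}=D+\eta_{j-1}\big((e_{j-1}-v_{j-1})v_j^*+v_j(e_{j-1}-v_{j-1})^*\big).
$$

Its compression to the orthogonal complement of $v_j$ equals that of $D$, which is $A_{\mathcal U_{j+1}}\oplus J[i,j-1]$. By (2.6),

$$
D_{j-1}v_j\approx\eta_{j-1}e_{j-1}+J_{jj}v_j+g_j.
$$

Renaming $v_j$ as $e_j$, we find $D_{j-1}\approx B[i,j]$.

For the general case, use induction on the number of retained indices in $\{i,\dots,j-1\}$, and let $k$ be the last of them. The induction hypothesis transforms $A_{\mathcal S_i}\oplus J_F$ into $B[i,k]\oplus J[k+1,j-1]$, up to a negligible error. Since $\mathcal U_{k+1}=\mathcal S_{k+1}$, the first case applies to the block $A_{\mathcal S_{k+1}}\oplus J[k+1,j-1]$ and transforms it into $B[k+1,j]$. The same isometry sends the coupling vector $g_k\approx\eta_kv_{k+1}$ to $\eta_ke_{k+1}$, up to a negligible error. The result is $B[i,j]$. Again the errors only add, with a bounded number of terms per step. □

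Let $\Pi_l$ be the set of polynomials $\varphi$ of degree at most $l$ with $\varphi(0)=1$. We can now state the backward error result.

THEOREM 2.4. *Consider a $\delta$-run with $N\ge1$ steps and any rule as in Definition 1.1. Let $F$ be the set of discarded indices in $\{0,\dots,N-2\}$.*

(i) *There is a compression $\widetilde J$ of $B[0,N-1]$, consisting of $J$ bordered by at most one row and column, such that, up to a negligible additive term,*

$$
E_l\le\min_{\varphi\in\Pi_l}\ \max_{\theta\in\mathrm{spectrum}(\widetilde J)}|\varphi(\theta)|\qquad(0\le l\le N). \tag{2.10}
$$

(ii) *If $\mathcal S_0=\{0\}$, there are a symmetric positive definite matrix $\widehat A\approx\mathrm{diag}(A,J_F)$ and a vector $\widehat f\approx(f,0)$ such that exact CG on $\widehat A\widehat x=\widehat f$, started at zero, satisfies*

$$
\|\widehat x-\widehat x_l\|_{\widehat A}\approx\|x-x_l\|_A\qquad(0\le l\le N).
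$$

*Proof.* Write $B=B[0,N-1]$. With $c_l=y_l/\sqrt{\mu_l}$ and $c_{-1}=c_N=0$, we have

$$
y^TJy=\sum_{l=0}^N\rho_l\,(c_l-c_{l-1})^2.
$$

The terms with $l<N$ and Lemma 2.2 give $J\succeq\Gamma^{-C}I$. By Lemma 2.3, $B\succeq\Gamma^{-C}I$ as well.

Let $d=P_NA^{-1}r_N$ and $\zeta=(\sqrt{\mu_0},\dots,\sqrt{\mu_{N-1}};\,d)$. Since $Ad=P_N^Tr_N\approx r_N$,

$$
\|d\|_A\approx E_N,\qquad A_{\mathcal U_N}d\approx-\sqrt{\mu_{N-1}}\,g_{N-1},\qquad \langle g_{N-1},d\rangle\approx-\rho_N/\sqrt{\mu_{N-1}}.
$$

Together with (2.3), these relations give $B\zeta\approx(\rho_0/\sqrt{\mu_0})e_0$. Hence

$$
\xi:=(\rho_0/\sqrt{\mu_0})\,B^{-1}e_0\approx\zeta.
$$

For $l\le N$, the vectors $B\xi,\dots,B^l\xi$ span the same space as $e_0,\dots,e_{l-1}$. Therefore $\min_{\varphi\in\Pi_l}\|\varphi(B)\xi\|$ is the norm of $\xi$ with its first $l$ coordinates deleted. Using (2.5), and $E_l>\varepsilon$ when $l<N$, we obtain

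$$
\min_{\varphi\in\Pi_l}\|\varphi(B)\xi\|\approx\Big(\sum_{k=l}^{N-1}\mu_k+E_N^2\Big)^{1/2}\approx E_l. \tag{2.11}
$$

Let $\widetilde J$ be the compression of $B$ to $\mathbb R^N+\mathrm{span}(\xi)$. Then $\widetilde J\xi=B\xi$, so the same argument proves (2.11) with $\widetilde J$ in place of $B$. Since $\|\xi\|\approx E_0$ and the right side of (2.10) is at most $1$, assertion (i) follows.

For (ii), transport $B$ and $\xi$ by $Z^{-1}$ and then by $A^{1/2}\oplus I$, which is an isometry onto Euclidean space. Call the results $\widehat A$ and $\widehat\xi$. Lemma 2.3 gives $\widehat A\approx\mathrm{diag}(A,J_F)$. Since $(\rho_0/\sqrt{\mu_0})v_0\approx f$, we have $\widehat\xi\approx(A^{-1/2}f,0)$. Take $\widehat f=\widehat A^{1/2}\widehat\xi\approx(f,0)$. The left side of (2.11) is then the energy norm error of exact CG. □

## 3. Implementation considerations

### 3.1. Memory, flops and rounding errors

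We store the directions spanning $\mathcal U_l$, their computed products with $A$, and the Cholesky factor of the computed matrix $U_l^TAU_l$. This matrix is formed in full and is not replaced by its diagonal. If $U_l$ has $k\ge1$ columns, a step costs one product with $A$ and $O(kn)$ flops. The storage is $2k+O(1)$ vectors and $O(k^2)$ scalars.

We use the standard floating point model with unit roundoff $u$, without overflow or underflow. We assume that a product $Ay$ is computed with error at most $un^{C}\|y\|$. A factored first-level preconditioner $LL^T$ is covered by working with $L^TAL$, provided that products with this matrix have the stated accuracy.

PROPOSITION 3.1. *If $u\le\Gamma^{-C}$ and each solve stops at the latest when $E_l\le\varepsilon$, then, during its first $T$ steps, this implementation produces $\delta$-runs with $\delta=u(2n\kappa)^{C_0}$, where $C_0$ is an absolute constant.*

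*Proof.* We use induction over all operations, in all solves. The proof of (2.4) uses (2.1) only up to index $l$. Thus every direction formed so far, once normalized, is $A$-orthogonal up to a negligible error to all directions retained before it. If the columns of the current $U$ are scaled to unit $A$-norm, it follows that

$$
\|U^TAU-I\|\le\tfrac12,\qquad \|U\|\le2\sqrt\kappa,\qquad \|AU\|\le2.
$$

In particular, $U$ has at most $n$ columns. The componentwise error bounds for inner products and Cholesky solves [15, Chapters 3 and 10] are invariant under this scaling.

The stored matrices $AU$ and $U^TAU$ therefore have errors at most $u(2n\kappa)^{O(1)}$. Each formula in (1.3) consists of one solve with a matrix of bounded condition number, two products with $U$, $AU$ or their transposes, and one vector addition. Its error is at most $u(2n\kappa)^{O(1)}$ times the sum of the norms of its input vectors. This gives (2.1) and (2.2). Earlier errors enter only through the displayed bounds, so $\delta$ does not grow from step to step. □

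### 3.2. The Sturm rule

By Theorem 2.4, the spurious eigenvalues are those of $J_F$. Retaining a direction splits $J_F$ into independent blocks. We therefore retain a direction whenever the current block is about to acquire an eigenvalue outside $[a,b]$.

Fix $\omega\in(0,1/4]$. Number the steps $t=1,2,\dots$ consecutively over all systems, and put

$$
a_t=\Big(1-\frac{\omega t}{t+1}\Big)a,\qquad b_t=\Big(1+\frac{\omega t}{t+1}\Big)b\qquad(t\ge0). \tag{3.1}
$$

The slow widening prevents an eigenvalue at an endpoint from triggering the test repeatedly.

> **Sturm rule at the end of step $l$, with overall number $t$**
>
> 1. If step $l-1$ of this solve was a failure, retain $p_l$ and perform no test. The two directions form a *pair*.
> 2. Otherwise, let $i$ be the first index after the last pair of this solve, or $i=0$ if there is none. Test whether $J[i,l]-a_tI$ and $b_tI-J[i,l]$ are positive definite.
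> 3. If both are, discard $p_l$. If not, call step $l$ a lower or upper *failure*, according to the test that failed, and retain $p_l$ unless the solve ends with this step.

The test inspects the pivots of two tridiagonal factorizations, at a cost of $O(l-i+1)$ scalar operations. It is backward stable [6, Section 5.3], and the entries (2.3) are computed with negligible error. Its outcome is thus correct up to a negligible displacement of the eigenvalues. We assume the same of the test in a $\delta$-run.

To state the main result, set

$$
a'=(1-\omega)a,\qquad b'=(1+\omega)b,\qquad \gamma=\frac{\sqrt{b'}-\sqrt{a'}}{\sqrt{b'}+\sqrt{a'}},\qquad s=\frac1{\ln(1/\gamma)}\le\frac12\sqrt{\frac{b'}{a'}}.
$$

Let $c_i=1+s\ln(2b'/\lambda_i)$ for $i\le\nu_-$, with the convention $c_1=0$ if $\nu_-=0$.

THEOREM 3.2. *There is an absolute constant $C$ with the following property. Let the spectrum of $A$ lie in $[1/\kappa,1]$, and let $1/(2\kappa)\le a<b\le2$. Solve $m$ systems with matrix $A$ and arbitrary right-hand sides in turn, using the implementation of Section 3.1 and the Sturm rule. Stop each solve at the latest when $E_l\le\varepsilon$. If*

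$$
u\le\Big(\frac{\varepsilon\omega}{2mn\kappa}\Big)^{C}, \tag{3.2}
$$

*then the following hold.*

(i) *At most $2\nu$ directions are retained in total.*

(ii) *In every solve, each computed iterate with $l\ge\nu$ satisfies*

$$
\frac{\|x-x_l\|_A}{\|x\|_A}\le2\,\gamma^{\,l-\nu}\prod_{i\le\nu_-}\frac{b'}{\lambda_i}+\sqrt u. \tag{3.3}
$$

(iii) *The total number of steps, and hence of products with $A$, is at most*

$$
m\Big(s\ln\frac3\varepsilon+3+2c_1\Big)+\nu_++\sum_{i\le\nu_-}c_i. \tag{3.4}
$$

*The same conclusions hold for $\delta$-runs, with $\delta$ in place of $u$.*

*Proof.* Let $T$ be the least integer exceeding (3.4), and stop the whole process after $T$ steps if it has not ended. Once (iii) is proved for the stopped process, this artificial stop cannot have occurred. We have $T\le(2mn\kappa/\varepsilon)^{O(1)}$, so Proposition 3.1 applies.

The increments in (3.1), as well as $a_T-a'$ and $b'-b_T$, are at least $\omega/(2\kappa T(T+1))$. By (3.2), all negligible errors below are smaller than one tenth of this number. They are also smaller than $\sqrt u$, $\varepsilon/3$ and $1/(10\kappa^2)$. Call a matrix *clean* if its spectrum lies within a negligible distance of $[a_T,b_T]$. Every block that passed the test is clean, and hence so is every matrix $J_F$ arising from Lemma 2.3.

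*Proof of* (i). Write $n_\tau(X)$ for the number of eigenvalues of $X$ greater than $\tau$. Consider a pair $(j,j+1)$ created by an upper failure of $J[i,j]$ at time $t$. By Lemma 2.3, $B[i,j+1]$ is orthogonally similar, up to a negligible error, to $A_{\mathcal S_i}\oplus J[i,j-1]$. The second summand is empty or passed the test at time $t-1$.

On the other hand, deleting coordinate $j+1$ from $B[i,j+1]$ leaves $J[i,j]\oplus A_{\mathcal S_{j+2}}$. Take $\tau=(b_{t-1}+b_t)/2$. The failure gives $n_\tau(J[i,j])\ge1$. Cauchy interlacing and Weyl's inequality then yield

$$
1+n_{b_t}(A_{\mathcal S_{j+2}})\le n_\tau(B[i,j+1])\le n_{b_{t-1}}(A_{\mathcal S_i}). \tag{3.5}
$$

The count $n_{b_t}(A_{\mathcal S})$ starts at $\nu_+$ and cannot increase when $t$ or $\mathcal S$ grows. By (3.5), at most $\nu_+$ pairs come from upper failures. The same argument applied to the negatives of these operators shows that at most $\nu_-$ come from lower failures.

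*Proof of* (ii). By Lemma 2.3, the matrix $\widetilde J$ of Theorem 2.4 is a compression of a negligible perturbation of $A\oplus K$, with $K$ clean. Interlacing and Weyl's inequality give the following for any such compression:

$$
\begin{gathered}
\text{at most }\nu_+\text{ eigenvalues exceed }b'\text{, and at most }\nu_-\text{ are below }a';\\
\text{the }i\text{th smallest of the latter is at least }\lambda_i\text{ minus a negligible term.}
\end{gathered} \tag{3.6}
$$

Let $q\le\nu$ be the number of eigenvalues $\theta$ of $\widetilde J$ outside $[a',b']$. In (2.10), take the product of their factors $1-z/\theta$ with the Chebyshev polynomial of degree $l-q$ for $[a',b']$, normalized at $0$. On $[a',b']$, a factor with $\theta>b'$ has modulus at most $1$, and one with $\theta<a'$ has modulus at most $b'/\theta-1$. Thus, up to a negligible term,

$$
E_l\le2\gamma^{\,l-q}\prod_{\theta<a'}\Big(\frac{b'}\theta-1\Big)\qquad(l\ge q). \tag{3.7}
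$$

By (3.6), the $i$th factor is at most $b'/\lambda_i$, a number greater than $1$. Together with Lemma 2.2, this proves (3.3).

*Proof of* (iii). Assign to a positive number $\theta$ the cost $1$ if $\theta>b'$, the cost $0$ if $\theta\in[a',b']$, and the cost $1+s\ln(b'/\theta)$ if $\theta<a'$. Let $\mathrm{cost}(X)$ be the sum of the costs of the eigenvalues of $X$.

Consider a solve with $N\ge2$ steps, and let $\widetilde J$ be the matrix associated with its first $N-1$ steps. Since $E_{N-1}>\varepsilon$, inequality (3.7) gives

$$
N\le1+s\ln(3/\varepsilon)+\mathrm{cost}(\widetilde J).
$$

This is also true, trivially, when $N-1<q$.

Let $(j,j+1)$ be the last pair of this solve and put $J'=J[0,j]$. If there is no pair, let $J'$ be empty. Delete from $\widetilde J$ its border and, if present, coordinate $j+1$. What remains is the direct sum of $J'$ and a clean block, because every failure at an index at most $N-2$ creates a pair.

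By interlacing, these two deletions lower the cost by no more than that of two eigenvalues above $b'$ and the two smallest eigenvalues below $a'$. By (3.6), each of the latter costs at most $c_1$. Therefore

$$
N\le s\ln(3/\varepsilon)+3+2c_1+\mathrm{cost}(J'). \tag{3.8}
$$

This also holds for $N\le1$.

Let $\mathcal S$ and $\mathcal S'$ be the retained spaces before and after the solve. Apply Lemma 2.3 to $B[0,j+1]$ and delete coordinate $j+1$. This shows that $J'\oplus A_{\mathcal S'}$ is a compression of a negligible perturbation of $A_{\mathcal S}\oplus K$, with $K$ clean. If there is no pair, the same statement is trivial.

Chain these relations over the solves; the errors add, and at most $T$ solves contribute. It follows that $J'_1\oplus\dots\oplus J'_m$ is a compression of a negligible perturbation of the direct sum of $A$ and a clean matrix. Hence it satisfies (3.6), and its cost is at most $\nu_++\sum_{i\le\nu_-}c_i$. Summing (3.8) proves (3.4). □

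When all outliers are large, (3.4) reduces to $m(s\ln(3/\varepsilon)+3)+\nu_+$. The number of outliers then enters the floating point step count only once, with coefficient one, for the entire sequence.

The theorem needs no information on how many eigenvalues lie outside the chosen interval. One can instead prescribe a number of outliers and let the method find the interval, at a logarithmic cost in memory.

COROLLARY 3.3. *Let $2k<n$, and suppose that the enclosure $[1/\kappa,1]$ of the spectrum is known. In (3.1), start with $a=1$ and $b=1/\kappa$. Multiply $b$ by $1+\omega$ at the step completing every $(k+1)$st pair due to an upper failure. Divide $a$ by $1+\omega$ in the same way for lower failures. Under the remaining assumptions of Theorem 3.2, at most*

$$
4(k+1)\Big(2+\frac{\ln\kappa}{\ln(1+\omega)}\Big)
$$

*directions are retained, and (3.3) and (3.4) hold with $a=\lambda_{k+1}/(1+\omega)$ and $b=(1+\omega)\lambda_{n-k}$.*

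*Proof.* Inequality (3.5) uses only that the thresholds move monotonically, with increments dominating the negligible errors. It shows that $k+1$ upper pairs at one value of $b$ force $n_b(A)\ge k+1$, that is, $b<\lambda_{n-k}$. Thus $b$ never exceeds $(1+\omega)\lambda_{n-k}$, and it is raised at most $1+\ln\kappa/\ln(1+\omega)$ times. The lower threshold is treated in the same way, which gives the memory bound. All blocks that pass the test are clean for the stated interval, so the proofs of (ii) and (iii) apply unchanged. □

### 3.3. Necessity of the memory

We now show that, for $\delta$-runs, no rule can keep the rate of Theorem 3.2 up to a constant factor with $o(\nu)$ directions. The construction realizes Greenbaum's clusters [11] by admissible perturbations.

We use two classical facts. First, let $\Omega\subset(0,\infty)$ be an infinite compact set. Exact CG attains the relative energy norm error $\min_{\varphi\in\Pi_N}\max_\Omega|\varphi|$ at step $N$, for some matrix with $N+1$ eigenvalues in $\Omega$ and some right-hand side. This follows from the alternation theorem and [10].

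Second, let $G$ be a real polynomial of degree $k\ge1$ with $G(0)>1$, and suppose that the complex preimage $G^{-1}([-1,1])$ lies in $\Omega$. The Bernstein–Walsh inequality [21, Section 5.5] gives

$$
\max_\Omega|\varphi|\ge\Big(G(0)+\sqrt{G(0)^2-1}\Big)^{-N/k}\qquad(\varphi\in\Pi_N). \tag{3.9}
$$

THEOREM 3.4. *Fix integers $q\ge0$, $d\ge1$, $j\ge4$, $N\ge1$ and a ratio $b/a>1$. Put $\gamma_0=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For all sufficiently large $\kappa$, with $a=1/\kappa$, there are a right-hand side and a matrix $A$ with $\nu=d(q+3)$ eigenvalues in $(b,1]$ and at most $N+1$ other eigenvalues, all in $[a,b]$, such that the following holds. Every rule retaining at most $q$ directions admits a $\delta$-run with $\mathcal S_0=\{0\}$, tolerance $\gamma_0^N/4$ and $\delta=2\kappa^{3-j}$ for which*

$$
\frac{\|x-x_N\|_A}{\|x\|_A}\ge\tfrac12\,\gamma_0^{\,N/(1+d/j)}.
$$

*Proof.* Let $\mathcal T_k$ denote the Chebyshev polynomial of degree $k$. Put $R(z)=\mathcal T_d(1-2z)$, with simple zeros $z_1,\dots,z_d\in(0,1)$, and set

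$$
w=\kappa^{1-j},\qquad \Omega=[a,b]\cup\bigcup_{i=1}^d[z_i-w,z_i+w],\qquad G(z)=\mathcal T_j\Big(\frac{a+b-2z}{b-a}\Big)\frac{R(z)}{R(b)}.
$$

For large $\kappa$, we have $R(z)/R(b)\ge1$ on $[a,b]$. So $G$ is alternately at least $1$ and at most $-1$ at $j+1$ points of this interval. At $z_i\pm w$, its values have opposite signs and moduli of order $\kappa^jw=\kappa$. Every number in $(-1,1)$ therefore has all its $j+d$ preimages in $\Omega$. By continuity, $G^{-1}([-1,1])\subset\Omega$.

As $\kappa\to\infty$, $G(0)$ tends to $(\gamma_0^{-j}+\gamma_0^j)/2$. By the two facts above, there is a diagonal matrix $\widetilde A$ with spectrum in $\Omega$ on which an exact CG run has relative error at least $(1-o(1))\gamma_0^{Nj/(j+d)}$ at step $N$. Denote its vectors by $\widetilde r_l$ and $\widetilde p_l=\widetilde r_l+\beta_l\widetilde p_{l-1}$. They satisfy (2.1) with $\delta=0$, whichever directions are retained.

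Let $\overline A$ be obtained from $\widetilde A$ by moving every eigenvalue in the $i$th short interval to $z_i$. Formula (1.2), with $U$ Euclidean orthonormal, shows that this changes each projector by at most $2\kappa^2w$. The same vectors thus satisfy (2.1) for $\overline A$, with $\delta=2\kappa^{3-j}$.

Let $A$ be the direct sum of the part of $\widetilde A$ in $[a,b]$ and the matrices $z_iI_{q+3}$. We construct $r_l$ and $p_l$ inductively, with $f=r_0=p_0$. On the first summand, copy the components of the tilde vectors. On the eigenspace of $z_i$, choose $r_l$ so that

$$
\text{the retained directions},\quad p_{l-1},\quad r_{l-1},\quad r_l
$$

have the same Gram matrix as the corresponding components of the tilde vectors. This is possible because there are at most $q+3$ vectors, and all but $r_l$ already have the required Gram matrix. Set $p_l=r_l+\beta_lp_{l-1}$. The Gram matrices then also agree for the vectors needed at the next step, whatever the rule decides.

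Both $A$ and $\overline A$ act as the scalar $z_i$ on these eigenspaces. All norms in (2.1) are therefore the same for the two constructions, and so is $E_l$. Setting $x_l=A^{-1}(f-r_l)$ makes the left side of (2.2) zero. Finally, the $\overline A^{-1}$-norm and the $\widetilde A^{-1}$-norm differ by a factor $1+o(1)$. This gives the error bound and, since exact CG errors decrease, the tolerance condition. □

Take $j$ to be a sufficiently large absolute constant. For large $\kappa$, the perturbations in Theorem 3.4 then satisfy (3.2), so the Sturm rule obeys (3.3) on the same problem. A rule limited to $q$ directions has its convergence exponent divided by at least $1+\nu/(j(q+3))$.

### 3.4. Some comparisons

Theorem 2.4 connects two familiar extremes. If every direction is retained, $J_F$ is empty and the errors are those of exact CG on a nearby system of order $n$. If none is retained, we obtain an analogue of Paige's theorem [19]. If the first $k$ directions are retained, a choice discussed for LSQR in [5], the spurious eigenvalues are those of the trailing block $J[k,N-2]$. Their location can be checked from the CG coefficients alone.

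Since $J$ is a compression of $B[0,N-1]$, it satisfies (3.6) under the Sturm rule. The computed tridiagonal matrix therefore never has more eigenvalues outside $[a',b']$ than $A$ has outside $[a,b]$. Selective orthogonalization [20] achieves this kind of protection by forming Ritz vectors from the stored Lanczos basis. Here neither is needed.

The spectral-LMP and Ritz-LMP of [9] are built from eigenvector information gathered beforehand. Randomized Nyström preconditioning [7] and augmented block CG [13] remove large outliers by spending additional products with $A$ on random vectors. The present method is deterministic, acts during the first solve, and reproduces the CG iterates of that solve in exact arithmetic.

## 4. Conclusion

For CG with retained directions, rounding errors act as if the tridiagonal matrix of the discarded directions had been appended to $A$. A Sturm test confines the spectrum of that matrix to a slightly widened prescribed interval, using at most two directions per outlier. With logarithmically many bits, this restores the classical outlier bound and extends it to sequences of right-hand sides.

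The results have three limitations. The exponent in (3.2) has not been optimized, so we give no numerical guarantee for a fixed format such as double precision, and we report no experiments. The lower bound concerns worst-case perturbations, not a particular rounding mode. Finally, the method restores (1.1), but we do not claim that it restores the further acceleration that exact CG may draw from the distribution of eigenvalues inside $[a,b]$.

## REFERENCES

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[2] Å. Björck and C. C. Paige. Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm. *SIAM J. Matrix Anal. Appl.*, 13:176–190, 1992.

[3] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban. Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems. arXiv:2605.23761, 2026.

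[4] A. A. Casulli, D. Kressner, and N. Shao. Lanczos with compression for symmetric eigenvalue problems. arXiv:2602.20948, 2026.

[5] I. Daužickaitė, M. A. Freitag, S. Gürol, A. S. Lawless, A. Ramage, J. A. Scott, and J. M. Tabeart. Revisiting the role of reorthogonalisation in LSQR. arXiv:2611.30626, 2026.

[6] J. W. Demmel. *Applied Numerical Linear Algebra*. SIAM, Philadelphia, 1997.

[7] Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 44:718–752, 2023.

[8] T. Gergelits and Z. Strakoš. Composite convergence bounds based on Chebyshev polynomials and finite precision conjugate gradient computations. *Numer. Algorithms*, 65:759–782, 2014.

[9] S. Gratton, A. Sartenaer, and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 21:912–935, 2011.

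[10] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[11] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113:7–63, 1989.

[12] W. W. Hager and H. Zhang. The limited memory conjugate gradient method. *SIAM J. Optim.*, 23:2150–2168, 2013.

[13] T. Chen, C. Huber, E. Lin, and H. Zaid. Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717, 2025.

[14] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[15] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, Philadelphia, second edition, 2002.

[16] T. G. Kolda, D. P. O'Leary, and L. Nazareth. BFGS with update skipping and varying memory. *SIAM J. Optim.*, 8:1060–1083, 1998.

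[17] J. L. Morales and J. Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM J. Optim.*, 10:1079–1096, 2000.

[18] C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. In *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, pages 1605–1624, 2018.

[19] C. C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. *SIAM J. Matrix Anal. Appl.*, 31:2347–2359, 2010.

[20] B. N. Parlett and D. S. Scott. The Lanczos algorithm with selective orthogonalization. *Math. Comp.*, 33:217–238, 1979.

[21] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[22] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.*, 21:1909–1926, 2000.

[23] H. D. Simon. The Lanczos algorithm with partial reorthogonalization. *Math. Comp.*, 42:115–142, 1984.
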